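# Certifying Recourse from Data: A Capacity Law for Valid Actions and the Price of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

A recourse recommendation should be favorable under the population score, which is unknown. We ask what fraction of individuals can be given an acceptable action from $n$ labeled observations. The probability of an unfavorable recommendation, taken over the sample, the individual and the rule's randomness, must be at most $\alpha$ for every score in a known $s$-Hölder ball. The answer is $\alpha$ plus a maximum flow, in which each region of feature space has a capacity set by its score margin and its share of the data. This law holds at every score strictly inside the ball, for every known population, and for arbitrary action sets and costs. It is exact up to a small additive error and a factor $O(\log(e/\alpha))$ in the margin. The design must be known up to a constant factor and, if $s>1$, be doubling.

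We then fix $\alpha$ and study Euclidean recourse with convex actions, a design density bounded above and below, and regular scores of true smoothness $\beta\ge2$, $\beta>s$. For populations with bounded density in dimension $d\ge2$, the minimax excess cost of valid recourse is
$$\max\{n^{-\beta/(2\beta+d)},\ n^{-2s/(4s+d+\min\{s,1\})}\},$$
up to a logarithm in the first term. For a single individual we obtain the exact rate, whose exponent worsens with each binding constraint when $s<2$. The lower bounds hold on explicit box-constrained problems.

## 1 Introduction

Algorithmic recourse tells a rejected individual what to change (Wachter et al., 2018; Ustun et al., 2019). Anonymous (2026) treats recourse as a statistical problem about the population score $g(z)=\Pr(Y=1\mid X=z)-1/2$. For regular $\beta$-smooth scores, that paper estimates the minimum cost at the sharp rate $r_n=(\log n/n)^{\beta/(2\beta+d)}$. It also shows that ties prevent uniform recovery of the set of optimal actions.

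An individual needs neither of these targets in full. What is needed is one affordable action that works. The usual way to guarantee this is to demand a favorable score throughout a confidence band. If we are only prepared to assume smoothness $s$, such a band has width at least of order $n^{-s/(2s+d)}$, however accurate the fitted model happens to be (Low, 1997).

We show that one can do polynomially better when the guarantee concerns the recommendation actually issued, rather than all recommendations simultaneously. The gain comes from the feature that obstructs action recovery: many actions can have almost the same cost. A rule can spread its recommendations over them and pool the evidence. It can then confirm that nearly all of them work, even when the data cannot confirm any specified one.

We ask three questions. **First**, what fraction of a population can be served with a validity guarantee? **Second**, is producing a valid action harder than showing that one exists? **Third**, how much extra cost does validity impose when the score must also be learned?

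**Contributions.**

- *A capacity law.* At every score strictly inside the trusted Hölder ball, the best service rate is described by an explicit maximum flow (Theorem 1). The two bounds differ by a small additive error and a logarithmic factor in the margin that depends on $\alpha$ but not on $n$. Actions may be sparse, discrete or individual-specific, and no boundary regularity is needed. The design is known up to a constant factor, and achievability for $s>1$ requires it to be doubling.
- *Three kinds of certificate.* For one individual, fixed $\alpha$ and $s\le1$, we compare proving that recourse exists, producing a valid action, and confirming a prespecified action. These tasks are governed by the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of one sequence (Theorem 4).
- *The price of validity.* For regular Euclidean problems at fixed $\alpha$, we determine the minimax exponent of the excess cost (Theorem 5). For populations with bounded density, valid recourse is attainable at the rate $r_n$ if $s\ge\beta(d+1)/(2d)$, and in general not otherwise.

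## 2 Related Work

**Valid and robust recourse.** Robust methods require an action to work for all models in an uncertainty set (Upadhyay et al., 2021; Turbal et al., 2025). Carrizosa & Navas-Orozco (2026) give statistical guarantees for generalized linear models. Yueksel (2026) studies validity and overshoot for a deployed score under a query budget. Confidence, data density and diversity are common design principles (Black et al., 2022; Poyiadzi et al., 2020; Mothilal et al., 2020), and our capacities give exchange rates among them. The observation model, the crossing condition and the use of binding boxes in lower bounds come from Anonymous (2026).

**Honest nonparametric inference.** Confidence intervals and sign tests at a fixed point have limited ability to adapt (Low, 1997; Armstrong, 2015). Adaptation over a factor of two in smoothness is possible for $L_2$ balls (Robins & van der Vaart, 2006) and for bands that cover at most points (Cai et al., 2014). Our population rate is a relative of these results. Reeve et al. (2023) find the minimax regret for selecting a set that is favorable at all of its points. They also show that nontrivial selection can be impossible without a known Hölder constant.

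**Marginal coverage and testing.** The closest work is Lee & Barber (2021). They cover the regression function at a random point drawn from a design of effective support size $m$. They obtain width $m^{1/4}/\sqrt n$ by checking a hypothesized mean function on repeated feature values, with matching bounds for nearly uniform designs. We borrow that checking idea. In our problem the rule chooses the evaluation point, possibly from the data and under individual constraints, and the bounds match instance by instance.

Quadratic statistics and random-bump priors are classical (Ingster & Suslina, 2003). Instance-wise testing rates are developed by Valiant & Valiant (2017) and Balakrishnan & Wasserman (2019). Goldwasser et al. (2021) show that verifying a predictor can be cheaper than learning it.

## 3 Statistical Formulation

**Data and trusted class.** Let $\mathcal X=[0,1]^d$. We observe $n\ge2$ independent pairs with $X_i\sim\mu$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}(1/2+g(X_i))$. For $s>0$ and $\ell=\lceil s\rceil-1$, put
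$$\|g\|_s=\max_{|k|\le\ell}\|\partial^kg\|_\infty+\max_{|k|=\ell}\sup_{y\ne z}\frac{|\partial^kg(y)-\partial^kg(z)|}{|y-z|^{s-\ell}}.$$
The *trusted class* is $\mathcal G=\{g:\|g\|_s\le L,\ \|g\|_\infty\le1/2\}$. For fixed $0<q<\min\{L,1/2\}$, the scores strictly inside it are
$$\mathcal G_q=\{g:\|g\|_s\le L-q,\ \|g\|_\infty\le1/2-q\}.$$

A design $\mu$ is *admissible* if $\Lambda^{-1}\mu_0\le\mu\le\Lambda\mu_0$, for a known probability measure $\mu_0$ on $\mathcal X$ and a known $\Lambda\ge1$. Lebesgue $\mu_0$ gives the unknown bounded densities of Anonymous (2026).

**Condition (D).** Either $s\le1$, or $\mu_0(B(z,2r))\le C_D\,\mu_0(B(z,r))$ for all $z\in\mathcal X$ and $r>0$.

For $s\le1$, the design may therefore have atoms, holes or low-dimensional support.

**Individuals and menus.** An individual $x$ is drawn, independently of the data, from a known law $\nu$ on a Polish space $Q$. The individual has a nonempty *menu* $M(x)\subset\mathcal X$ of acceptable destinations, for example all reachable points within a personal budget. We assume only that $M$ has a Borel graph. A point mass $\nu$ represents a single individual.

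**What counts as valid?** A *rule* maps the data, $x$ and independent randomness to a destination $\widehat Z\in\mathcal X$, or abstains. Events about $\widehat Z$ are understood to exclude abstention. The rule is *$\alpha$-valid* if
$$P_{g,\mu}\{g(\widehat Z)<0\}\le\alpha\quad\text{for all }g\in\mathcal G\text{ and all admissible }\mu.\tag{3.1}$$
Write $P_f=P_{f,\mu_0}$. The *optimal service rate* at a score $f$ is
$$S_n(f,\alpha)=\sup_{\alpha\text{-valid rules}}P_f\{\widehat Z\in M(x)\}.$$
The supremum includes rules built around $f$. It thus measures what can be certified when the fitted model is correct but is not known to be.

**Cells and capacities.** A *cell* is a half-open dyadic cube $D\subset\mathbb R^d$ that meets $\mathcal X$. Let $h_D\in2^{\mathbb Z}$ be its side, and let $D^*$ be the union of $D$ and its $3^d-1$ neighbors of the same side. Define
$$I_D=h_D^{2s}\mu_0(D^*),\qquad
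\operatorname{cap}(D)=\begin{cases}(\alpha nI_D)^2,&nI_D<1\quad(\text{a light cell}),\\ \infty,&nI_D\ge1\quad(\text{a heavy cell}).\end{cases}\tag{3.2}$$
For a family $F$ of cells, $\operatorname{cap}(F)$ is the sum of their capacities.

Let $u$ be continuous on $\mathcal X$. If $u(z)>0$, let $D_u(z)$ be the cell containing $z$ whose side satisfies $h^s\le u(z)<(2h)^s$. This is the scale on which an $s$-smooth perturbation can erase the margin $u(z)$.

A *plan for $u$* is a measure $\pi$ on $\{(x,z):z\in M(x),\ u(z)>0\}$ whose first marginal is at most $\nu$ and whose loads satisfy
$$\pi_D:=\pi\{D_u(z)=D\}\le\operatorname{cap}(D)\quad\text{for every cell }D.$$
The *flow value* $\Phi(u)$ is the supremum of the total mass of a plan for $u$.

## 4 The Capacity of a Sample

### 4.1 Optimal service is a maximum flow

Fix $\delta\in(0,1/2)$. In this section $\alpha\in(0,1)$ is arbitrary and
$$\lambda\ge C_0\log(e/\alpha).\tag{4.1}$$
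The constants $C_0$ and $c_0$ depend only on $d,s,L,q,\Lambda,\delta$ and, where (D) is used, on $C_D$.

**Theorem 1 (Capacity law).** *Assume (D). For every $n\ge2$, $f\in\mathcal G_q$, $\nu$ and $M$,*
$$\min\{1,\alpha+\Phi(f/\lambda)\}-\delta\ \le\ S_n(f,\alpha)\ \le\ \alpha+\Phi(\lambda f)+\delta .$$
*The upper bound holds without (D).*

A fraction $\alpha$ can be served without looking at the data. Any further service requires capacity.

**A concrete interpretation.** Consider a region of light cells on which the margin is about $f$ and the design density is about $p$. Its capacity per unit volume is of order
$$(\alpha n)^2\,p^2\,f^{\,4+d/s}.$$
Halving the density can therefore be offset by spreading recommendations over four times the volume. A cell with no data nearby has zero capacity, which parallels the identification obstruction of Anonymous (2026). Capacity is also shared: a light cell can receive a small part of the population, but not all of it.

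The theorem follows from two propositions. The first allows the fitted score $f$ to be wrong.

**Proposition 2 (Auditing a plan).** *Assume (D). Let $f\in\mathcal G$ and let $\pi$ be a plan for $f/\lambda$. There is a rule that draws a destination from $\pi$ and then releases it or abstains, with two properties.*

1. *The rule is $\delta\alpha$-valid.*
2. *If $\|g-f\|_\infty\le c_0\sqrt\alpha\,f(z)$ for $\pi$-almost every $z$, then under every admissible design the drawn destination is released with probability at least $1-\delta$.*

**Proposition 3 (Bottlenecks).** *Let $f\in\mathcal G_q$ and $\operatorname{cap}(F)\le1$. Put*
$$Z_F=\{z\in\mathcal X: f(z)\le0\ \text{ or }\ D_{\lambda f}(z)\in F\}.$$
*Every $\alpha$-valid rule satisfies $P_f\{\widehat Z\in Z_F\}\le\alpha+\delta$.*

**Proof idea.** The audit tests heavy cells one at a time and all light cells together. The joint test multiplies residuals at nearby observations and weights them by the loads. Its mean dominates a constant multiple of the mass sent to invalid destinations. The capacity constraints keep its noise below $\alpha$ (Appendix B).

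For the converse, we cover $Z_F$ by bumps of slowly varying width and give them independent random heights. The sample cannot detect the perturbation. The main difficulty is that the rule may use the data to pick the bump that looks safest. We rule this out by bounding all single-bump likelihood ratios simultaneously (Appendix C). Max-flow min-cut duality joins the two propositions (Appendix A).

### 4.2 Existence, action and prespecified action

Consider one individual with menu $M$. Let $\mathcal D(u)=\{D_u(z):z\in M,\ u(z)>0\}$, and let $W_p(u)$ be the $\ell_p$ norm of $(I_D)_{D\in\mathcal D(u)}$. We compare three tasks. In each, a false certificate must have probability at most $\alpha$, uniformly as in (3.1).

| Task | Certificate | Index $W$ |
|---|---|---|
| Existence | Declare that $g\ge0$ somewhere in $M$ | $W_1$ |
| Action | Output a point of $M$ as favorable | $\max\{\alpha W_2,W_\infty\}$ |
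| Prespecified action | Confirm a point of $M$ fixed before seeing the data | $W_\infty$ |

**Theorem 4 (Three certificates).** *Assume (D) and let $f\in\mathcal G_q$. For the existence task assume $s\le1$. Then, for each task:*

1. *If $nW(f/\lambda)\ge1$, some procedure issues the certificate with $P_f$-probability at least $1-\delta$.*
2. *If $nW(\lambda f)<1$, no procedure issues it with $P_f$-probability above $\alpha+\delta$.*

## 5 The Price of Validity

We now require the rule to learn the score as well. Let $d\ge2$, $\beta\ge2$ and $0<s<\beta$. Let $\mu_0$ be Lebesgue measure, and fix $\alpha\le1/5$, $a\in(0,1/2)$ and $L_\beta>0$.

Let $K$ be compact and convex with $B(0,a)\subset K$, and let $Q\subset[a,1-a]^d$ be compact. Put $A(x)=(x+K)\cap\mathcal X$ and
$$\rho_g(x)=\min\{|z-x|:z\in A(x),\ g(z)\ge0\}.$$

**Regular scores.** For $0\le j\le d-1$, the class $\mathcal R_j$ consists of the $g\in\mathcal G_q$ with $\|g\|_\beta\le L_\beta$ that have the following property. Every $x\in Q$ has $a\le\rho_g(x)<\infty$ and a minimizer $z_x\in[a,1-a]^d$ that satisfies:

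- *Crossing.* Some unit vector $v$ has $z_x+av\in A(x)$ and $\nabla g(z_x)^\top v\ge a$.
- *At most $j$ binding directions.* Some subspace $V$ of dimension $d-j$ has $z_x+(V\cap B(0,a))\subset A(x)$.

The second condition is dropped when $j=d-1$. Neither uniqueness nor quadratic growth is assumed.

The *price of validity* $\varepsilon_n(\mathcal R)$ is the infimum of those $\varepsilon$ for which some $\alpha$-valid rule satisfies
$$P_{g,\mu}\{\widehat Z\in A(x),\ |\widehat Z-x|\le\rho_g(x)+\varepsilon\}\ge1-\alpha$$
for all $g\in\mathcal R$ and all admissible $\mu$. Validity is still required on all of $\mathcal G$. Define
$$\kappa(\sigma)=2+\tfrac12\left(\tfrac ds+\sigma\right),\qquad \sigma_{\rm pop}=\min\{1,\tfrac1s\},$$
$$\sigma_j=(j+1)\min\{1,\tfrac1s\}+(d-1-j)\min\{\tfrac12,\tfrac1s\}.$$

**Theorem 5 (Minimax price of validity).** *In this setting the following bounds hold for all large $n$, with constants independent of $n$.*

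(i) Upper bounds. *If $\nu$ has a bounded density, then*
$$\varepsilon_n(\mathcal R_{d-1})\le C\max\{r_n,\ n^{-1/\kappa(\sigma_{\rm pop})}\}.$$
*If $\nu$ is a point mass, then $\varepsilon_n(\mathcal R_j)\le Cn^{-1/\kappa(\sigma_j)}$.*

(ii) Lower bounds. *Let $K=[-1/4,1/4]^d$, and let $a$ be sufficiently small in terms of the other class constants. If $\nu$ is uniform on $Q=[3/8,5/8]^{d-1}\times[3/8,7/16]$, then*
$$\varepsilon_n(\mathcal R_{d-1})\ge c\max\{n^{-\beta/(2\beta+d)},\ n^{-1/\kappa(\sigma_{\rm pop})}\}.$$
*If $Q$ consists of the center of $\mathcal X$, then $\varepsilon_n(\mathcal R_j)\ge cn^{-1/\kappa(\sigma_j)}$.*

For $s\ge1$, the second population term is $n^{-s/(2s+(d+1)/2)}$. This is the confidence-band exponent with $d$ replaced by $(d+1)/2$. It is $O(r_n)$ exactly when $s\ge\beta(d+1)/(2d)$.

For one individual and $s\le1$, each binding direction adds $1/4$ to $\kappa$. For one individual and $s\ge2$, we have $\kappa=2+d/s$, so spreading brings no gain.

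**Corollary 6 (Polynomial separation).** *Let $s\le1$. Take the affine score with $j$ binding faces from Appendix E.3, and the menu of actions within $\varepsilon$ of the minimum cost. As $\varepsilon\to0$, the three tasks of Theorem 4 can be completed with probability $1-\alpha$ at minimal sample sizes of respective orders*
$$\varepsilon^{-(2+\sigma_j)},\qquad\varepsilon^{-\kappa(\sigma_j)},\qquad\varepsilon^{-(2+d/s)}.$$

The second order is the geometric mean of the other two. For $s=1$ and $j=0$, the exponents are $(d+5)/2$, $(3d+9)/4$ and $d+2$. Certifying a cost bound is then polynomially easier than certifying an action, even though the optimum is unique.

**Proof idea.** In the lower-bound problem, the favorable $\varepsilon$-optimal actions of one individual fill a thin region. It has width $\varepsilon$ in the normal direction and in each binding direction, and width $\sqrt\varepsilon$ in the others. For a population they fill a slab of thickness $\varepsilon$. In both cases the total capacity is of order $n^2\varepsilon^{2\kappa}$. For the upper bound we show that convex constraints cannot funnel a population into too few cells (Appendix E).

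## 6 Conclusion

Under a trusted Hölder bound, the recourse that a sample can certify is described by a flow whose capacities depend on margin and data density. Near-ties make the optimal action hard to identify, but they supply the capacity that makes a valid action easier to issue.

The guarantee is marginal over $\nu$. A guarantee for a specified person corresponds to a point mass and can cost more. We have not removed the factor $\log(e/\alpha)$ in Theorem 1, or the logarithm in the estimation term of Theorem 5. The constants are not optimized, and we make no claim of computational efficiency.

# Appendix

Appendix A derives Theorem 1 from Propositions 2 and 3, which are proved in Appendices B and C. Appendix D proves Theorem 4. Appendix E proves Theorem 5 and Corollary 6.

In Appendices A–D, constants $c,C$ do not depend on $n,\alpha,\lambda,f,\nu$ or $M$. "For large $C_0$" refers to (4.1).

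We use the inequalities of Bernstein and Bennett (Boucheron et al., 2013, Chapter 2). Let $S$ be a sum of independent centered variables, each bounded by $b$ in absolute value, with total variance at most $V$. For $t>0$,
$$P(S\ge t)\le\exp\Big(-\frac{t^2}{2V+2bt/3}\Big),\qquad P(S\ge t)\le\Big(\frac{eV}{bt}\Big)^{t/b}.$$
Measurable choices are supplied by the Jankov–von Neumann theorem: a Borel relation between Polish spaces has a universally measurable selector on its domain (Kechris, 1995, Theorem 18.1).

## A Flows and Cuts

**Lemma A.1.** *Let $Z_F(u)=\{z\in\mathcal X:u(z)\le0\text{ or }D_u(z)\in F\}$. Then*
$$\Phi(u)=\inf_F\big[\operatorname{cap}(F)+\nu\{x:M(x)\not\subset Z_F(u)\}\big].$$

*Proof.* Mass in a plan either uses a cell of $F$ or comes from an individual whose menu leaves $Z_F(u)$. This proves "$\le$".

For the reverse inequality, the cells of side $h$ satisfy $\sum I_D\le3^dh^{2s}$. Hence the cells of side less than $h_1$ have total capacity tending to zero with $h_1$. Since $u$ is bounded, only finitely many other cells have the form $D_u(z)$.

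Group individuals according to which of these finitely many cells equal $D_u(z)$ for some $z\in M(x)$. The groups are Boolean combinations of analytic sets, so they are $\nu$-measurable. Form a finite network with three kinds of edges:

- from the source to each group, with capacity equal to its $\nu$-mass;
- from each group to the cells it reaches, with infinite capacity;
- from each cell $D$ to the sink, with capacity $\operatorname{cap}(D)$.

Measurable selection turns a maximum flow into a plan of the same mass. A minimum cut has the same value. It consists of a family $F_1$ of cells, together with the groups that reach a retained cell outside $F_1$. Add all cells of side less than $h_1$ to $F_1$, and let $h_1\to0$. ∎

**Proof of Theorem 1.** For the lower bound, take a plan for $f/\lambda$ of mass $m\ge\Phi(f/\lambda)-\delta/3$. Apply Proposition 2 with $\delta/3$. Among the individuals that the plan leaves unassigned, give arbitrary menu points to a mass $\min\{1-m,(1-\delta/3)\alpha\}$. The resulting rule is $\alpha$-valid. Its service rate at $f$ is at least $\min\{1,m+\alpha\}-2\delta/3$.

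The upper bound is trivial if $\Phi(\lambda f)=1$. Otherwise Lemma A.1 gives a family $F$ with cut value at most $\min\{1,\Phi(\lambda f)+\delta/2\}$. By Proposition 3 with $\delta/2$,
$$P_f\{\widehat Z\in M(x)\}\le P_f\{\widehat Z\in Z_F\}+\nu\{M(x)\not\subset Z_F\}\le\alpha+\Phi(\lambda f)+\delta.\qquad∎$$

## B Auditing a Plan

Put $m_D=\mu_0(D^*)$ and $b_D=\lambda h_D^sm_D$.

**Lemma B.1 (Windows).** *Assume (D). There are constants $N_0$ and $c_1>0$ with the following property. For each cell $D$ with $h_D\le1$, the set $D^*\cap\mathcal X$ has a fixed partition into at most $N_0$ windows. If $\|r\|_s\le2L$ and $|r(z)|\ge\lambda h_D^s$ at some $z\in D\cap\mathcal X$, then some window $E$ satisfies*
$$\Big|\int_Er\,d\mu\Big|\ge c_1b_D\quad\text{for every admissible }\mu.$$

*Proof.* Write $h=h_D$. The set $B=D^*\cap\mathcal X$ is a box with sides between $h$ and $3h$. Let $p$ be the Taylor polynomial of $r$ at $z$ of degree $\ell$. For large $C_0$, we have $|r-p|\le Ch^s\le\lambda h^s/4$ on $B$.

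If $s\le1$, then $p$ is constant, and we use $B$ as the only window.

If $s>1$, divide $B$ into $k^d$ congruent boxes. After rescaling $B$ to the unit cube, equivalence of norms on polynomials gives $\|\nabla p\|_\infty\le C\|p\|_\infty$. Choose a box $E$ whose closure contains a maximizer of $|p|$ on $\overline B$. For a suitable $k=k(d,s)$, the polynomial $p$ has constant sign on $E$ and $|p|\ge\lambda h^s/2$ there. The box contains a ball of radius $h/(2k)$, so doubling gives $\mu_0(E)\ge cm_D$.

In both cases $r$ has constant sign and $|r|\ge\lambda h^s/4$ on a window of $\mu$-mass at least $cm_D/\Lambda$. ∎

**Proof of Proposition 2.** Put $r=g-f$ and $\xi_i=Y_i-1/2-f(X_i)$. Then $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid X_i]=r(X_i)$.

We consider only cells with $\pi_D>0$. They satisfy $m_D>0$ and $\lambda h_D^s\le1/2$. Call such a cell *bad* if $g(z)<0$ for some $z$ with $D_{f/\lambda}(z)=D$. At that point $r(z)<-\lambda h_D^s$, so Lemma B.1 applies.

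The rule draws its destination independently of the data and releases it if its cell passes the test below. Its error probability is therefore at most $\sum_{D\text{ bad}}\pi_DP(D\text{ passes})$.

*Step 1: heavy cells.* A heavy cell passes if each of its windows $E$ satisfies
$$\Big|n^{-1}\sum_i\xi_i1_E(X_i)\Big|\le c_1b_D/2.$$
Each summand has variance at most $\Lambda m_D$, and $b_D\le m_D$. By Bernstein's inequality, some window average deviates from its mean by more than $c_1b_D/4$ with probability at most
$$2N_0e^{-cnb_D^2/m_D}=2N_0e^{-c\lambda^2nI_D}\le\delta\alpha/2\tag{B.1}$$
for large $C_0$. Thus bad heavy cells contribute at most $\delta\alpha/2$ to the error.

*Step 2: one statistic for all light cells.* For light cells put $w_D=\pi_D/b_D^2$, and define
$$k(y,y')=\sum_Dw_D\sum_{E\text{ window of }D}1_E(y)1_E(y'),\qquad U=\frac1{n(n-1)}\sum_{i\ne i'}\xi_i\xi_{i'}k(X_i,X_{i'}).$$
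The capacity constraint gives
$$w_D\le(\alpha n/\lambda)^2h_D^{2s},\tag{B.2}$$
so $k$ is bounded. Let $\pi_{\rm bad}$ be the total load of the bad light cells. Lemma B.1 gives
$$T:=\mathbb EU=\sum_Dw_D\sum_E\Big(\int_Er\,d\mu\Big)^2\ge c_1^2\pi_{\rm bad}.\tag{B.3}$$

*Step 3: variance.* At each fixed side $h'$, the sets $D'^*$ cover every point at most $3^d$ times. Hence $\sum_{h_{D'}=h'}\mu(D^*\cap D'^*)^2\le Cm_D^2$. Apply (B.2) to the smaller cell of each pair and sum the geometric series:
$$\|k\|_{L_2(\mu\otimes\mu)}^2\le2\sum_Dw_D\sum_{h_{D'}\le h_D}w_{D'}\,\mu(D^*\cap D'^*)^2\le C\Big(\frac{\alpha n}\lambda\Big)^2\sum_Dw_Dh_D^{2s}m_D^2\le\frac{C\alpha^2n^2}{\lambda^4}.$$
The last step uses $w_Dh_D^{2s}m_D^2=\pi_D/\lambda^2$. Thus $v:=\|k\|_{L_2}/n\le C\alpha/\lambda^2$.

The integral operator $\mathsf K$ with kernel $k$ is positive semidefinite on $L_2(\mu)$. Therefore
$$\|\mathsf Kr\|^2\le\|\mathsf K\|_{\rm op}\langle r,\mathsf Kr\rangle\le nvT.$$
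The variance formula for a U-statistic of order two now gives
$$\operatorname{Var}U\le\frac4n\|\mathsf Kr\|^2+\frac{2\|k\|_{L_2}^2}{n(n-1)}\le4vT+4v^2.\tag{B.4}$$

*Step 4: validity.* The light cells pass if and only if $U\le\tau:=c_1^2\delta\alpha/4$. If $T\le2\tau$, then (B.3) gives $\pi_{\rm bad}\le\delta\alpha/2$. If $T>2\tau$, Chebyshev's inequality gives
$$\pi_{\rm bad}\,P(U\le\tau)\le\frac T{c_1^2}\cdot\frac{16(vT+v^2)}{T^2}\le\frac{16}{c_1^2}\Big(v+\frac{v^2}{2\tau}\Big)\le\frac{\delta\alpha}2$$
for large $C_0$. Together with Step 1, this proves part 1.

*Step 5: release probability.* Under the hypothesis of part 2, every cell with $\pi_D>0$ satisfies $\|r\|_\infty\le c_0\sqrt\alpha\,2^s\lambda h_D^s$. For small $c_0$ it follows that
$$\sum_E\Big|\int_Er\,d\mu\Big|\le c_1\sqrt{\delta\alpha}\,b_D/4.$$
By (B.1), each heavy cell passes with probability at least $1-\delta$. Also $T\le\tau/2$, so (B.4) gives
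$$P(U>\tau)\le8v/\tau+16v^2/\tau^2\le\delta$$
for large $C_0$. ∎

## C Bottlenecks

### C.1 Bumps adapted to a family of cells

**Lemma C.1.** *Let $F$ be a family of light cells, and let $Z_F$ be as in Proposition 3. There are finitely many balls $B_j$, numbers $a_j>0$, and smooth functions $0\le\psi_j\le a_j$ supported in $B_j$, with the following properties.*

1. *Each $B_j$ meets at most $N=N(d)$ of the balls, counting itself. If $B_i$ meets $B_j$, then $a_i\le(3/2)^sa_j$.*
2. *$Z_F$ has a Borel partition $(Z_j)$ such that $\psi_j=a_j$ and $f<a_j/2$ on $Z_j$.*
3. *For all real $\omega_j$, $\|\sum_j\omega_j\psi_j\|_s\le C\max_j|\omega_j|/\lambda$.*
4. *The numbers $J_j=n\int\psi_j^2\,d\mu_0$ satisfy $\max_jJ_j\le C\lambda^{-2}$ and*
$$\sum_jJ_j^p\le C\lambda^{-2p}\Big(1+\sum_{D\in F}(nI_D)^p\Big),\qquad p=1,2.$$

*Proof.* A cell with $h_D\ge1$ has $D^*\supset\mathcal X$ and is heavy. Hence $h_D<1$ on $F$. Put $h_0=n^{-1/(2s)}$ and
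$$H(z)=\max\Big\{h_0,\ \sup_{D\in F}\Big(\frac{h_D}{20}-\frac{\operatorname{dist}(z,D)}{10}\Big)\Big\}.$$
This function is $1/10$-Lipschitz on $\mathbb R^d$ and takes values in $[h_0,1]$.

Choose a maximal set of points $z_j\in\mathcal X$ whose open balls $B(z_j,H_j/4)$ are disjoint, where $H_j=H(z_j)$. The set is finite. By maximality, every $z\in\mathcal X$ has an index $j$ with $|z-z_j|<(H(z)+H_j)/4$. This implies $|z-z_j|<H_j$.

Let $B_j=B(z_j,2H_j)$. Fix a smooth $0\le\psi\le1$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. Define
$$a_j=2(50H_j)^s/\lambda,\qquad\psi_j(z)=a_j\psi\big((z-z_j)/H_j\big).$$

On $B_j$ we have $4H_j/5\le H\le6H_j/5$. Intersecting balls therefore have radii within a factor $3/2$ of each other. A volume comparison gives part 1.

If $z\in Z_F$ and $f(z)>0$, its cell $D\in F$ satisfies $\lambda f(z)<(2h_D)^s$ and $h_D\le20H(z)$. Thus $f<(40H)^s/\lambda$ on all of $Z_F$. Assign each $z\in Z_F$ to the first $j$ with $|z-z_j|<H_j$. Then $H(z)\le1.1H_j$, and part 2 follows.

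Scaling gives $\|\psi_j\|_s\le C/\lambda$. Any two points together lie in at most $2N$ of the balls, which gives part 3.

Suppose $H_j>h_0$. Only finitely many cells of $F$ have side above $h_0$, so the supremum defining $H_j$ is attained at some $D$. Assign $j$ to that cell. Every point of $B_j$ is within distance
$$\operatorname{dist}(z_j,D)+2H_j=h_D/2-8H_j$$
of $D$, so $B_j\subset D^*$. By bounded overlap, the indices assigned to $D$ have $\sum J_j\le C\lambda^{-2}nI_D$. The indices with $H_j=h_0$ have $\sum J_j\le C\lambda^{-2}nh_0^{2s}=C\lambda^{-2}$. Part 4 follows. ∎

### C.2 Proof of Proposition 3

Since $\operatorname{cap}(F)\le1$, all cells of $F$ are light and $\sum_F(nI_D)^2\le\alpha^{-2}$. Lemma C.1 gives
$$\max_jJ_j\le C\lambda^{-2},\qquad\sum_jJ_j^2\le C\alpha^{-2}\lambda^{-4}.\tag{C.1}$$

*Step 1: the prior.* Put $\theta_0=\delta/(12N)$ and $\theta_*=1/(4N(3/2)^s)$. We distinguish two cases.

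- *Small $\alpha$:* if $6\alpha/\delta\le\theta_*$, set $\theta=6\alpha/\delta$.
- *Large $\alpha$:* otherwise, set $\theta=1-\theta_0$.

Let the $\omega_j$ be independent, equal to $-1$ with probability $\theta$ and to $\theta/(1-\theta)$ otherwise. In both cases
$$\mathbb E\omega_j=0,\qquad|\omega_j|\le1/\theta_0,\qquad\mathbb E\omega_j^2=\theta/(1-\theta)\le C\alpha.$$
Let $g_\omega=f+\sum_j\omega_j\psi_j$. For large $C_0$, every $g_\omega$ lies in $\mathcal G_{q/2}$. Write $\bar P$ for the joint law of $\omega$, the data drawn from $(g_\omega,\mu_0)$, the individual and the rule's output. Validity implies
$$\bar P\{g_\omega(\widehat Z)<0\}\le\alpha.\tag{C.2}$$

*Step 2: the perturbation cannot be detected.* Let $\Gamma_{ij}=n\int\psi_i\psi_j/(1/4-f^2)\,d\mu_0$. Each row has at most $N$ nonzero entries, and $\Gamma_{ij}\le C\sqrt{J_iJ_j}$. Put $\gamma_j=\sum_i\Gamma_{ij}^2$. Then $\sum_j\gamma_j\le C\sum_jJ_j^2$.

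Let $\omega'$ be an independent copy of $\omega$. The $\chi^2$ divergence of the data law under $\bar P$ from that under $P_f$ satisfies
$$1+\chi^2=\mathbb E(1+\omega^\top\Gamma\omega'/n)^n\le\mathbb Ee^{\omega^\top\Gamma\omega'}\le\mathbb Ee^{C\alpha|\Gamma\omega'|^2}\le\prod_j\mathbb Ee^{CN\alpha\gamma_j\omega_j'^2}\le e^{C\alpha^2\sum_j\gamma_j}.$$
Here we integrated first over $\omega$ and then over $\omega'$, using $e^t\le1+t+t^2$ for $|t|\le1$ in each coordinate. The exponents lie in this range for large $C_0$, by the first bound in (C.1). The second bound gives $1+\chi^2\le e^{C\lambda^{-4}}$. Hence the total variation distance is at most $\delta/4$ for large $C_0$.

*Step 3: no bump looks safe.* Let $\ell_j$ be the likelihood ratio of the data for $\omega_j=\theta/(1-\theta)$ against $\omega_j=-1$, with the other coordinates at their actual values.

Condition on $\omega$. Then $\log\ell_j$ is a sum of $n$ independent terms, bounded in absolute value by $C\psi_j(X_i)\le C/\lambda$. Its variance is at most $CJ_j$. Its mean is plus or minus a Kullback–Leibler divergence between the two compared laws, and so is at most $CJ_j\le1/2$. Bennett's inequality with $t=1/2$ gives
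$$\bar P\{\ell_j>e\}\le(C\lambda J_j)^{c\lambda}\le\alpha^2(C\lambda J_j)^2.$$
The second inequality holds for large $C_0$, because $C\lambda J_j\le1/e$ and $c\lambda\ge2+2\log(1/\alpha)$.

By (C.1), these probabilities sum to at most $C\lambda^{-2}\le\delta/4$. Together with Step 2,
$$\bar p:=\bar P\{\widehat Z\in Z_F,\ \max_j\ell_j\le e\}\ge P_f\{\widehat Z\in Z_F\}-\delta/2.\tag{C.3}$$

Let $A$ be any event determined by the rule's output. Conditioning on $(\omega_i)_{i\ne j}$ and changing measure gives
$$\bar P\{A,\ \ell_j\le e,\ \omega_j\ne-1\}\le\frac{e(1-\theta)}\theta\,\bar P\{A,\ \omega_j=-1\}.\tag{C.4}$$

*Step 4: small $\alpha$.* If $\widehat Z\in Z_j$ and $\omega_j=-1$, then
$$g_\omega(\widehat Z)<a_j/2-a_j+2\theta N(3/2)^sa_j\le0.$$
Thus (C.4) and (C.2) give
$$\bar p\le\Big(1+\frac{e(1-\theta)}\theta\Big)\sum_j\bar P\{\widehat Z\in Z_j,\ \omega_j=-1\}\le\frac{e\alpha}\theta\le\frac\delta2.$$

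*Step 5: large $\alpha$.* If $\widehat Z\in Z_F$ and $\omega_j=-1$ for every ball $B_j$ containing $\widehat Z$, then $g_\omega(\widehat Z)<0$. Therefore
$$\bar p\le\alpha+\sum_j\bar P\{\widehat Z\in B_j,\ \ell_j\le e,\ \omega_j\ne-1\}\le\alpha+\frac{e\theta_0N}{1-\theta_0}\le\alpha+\frac\delta2.$$

In either case, (C.3) completes the proof. ∎

## D Proof of Theorem 4

**Action.** The inequality $n\max\{\alpha W_2(u),W_\infty(u)\}\ge1$ is equivalent to $\operatorname{cap}(\mathcal D(u))\ge1$. If it holds for $u=f/\lambda$, there is a plan of mass one, and Proposition 2 applies. If it fails for $u=\lambda f$, apply Proposition 3 to $F=\mathcal D(\lambda f)$, for which $M\subset Z_F$.

**Prespecified action.** Apply the previous case to the singleton menus $\{z\}$, $z\in M$. A positive supremum $W_\infty$ is attained, because only finitely many cells of $\mathcal D(u)$ have $I_D$ above a given positive level.

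**Existence, part 1.** Let $\varphi=\sup_{D\in\mathcal D(f/\lambda)}h_D^s1_{D^*}$ and $v=\int\varphi^2d\mu_0$. Then $\varphi\le1/\lambda$. Summing over dyadic scales gives $\sum_Dh_D^{2s}1_{D^*}\le C\varphi^2$, so $nv\ge c$.

Suppose $g<0$ on $M$. Each $D\in\mathcal D(f/\lambda)$ then contains a point where $g-f<-\lambda h_D^s$. Since $s\le1$, we have $g-f\le-\lambda h_D^s/2$ on all of $D^*\cap\mathcal X$ for large $C_0$. With $\xi_i$ as in Appendix B, the statistic $n^{-1}\sum_i\varphi(X_i)\xi_i$ therefore has mean at most $-\lambda v/(2\Lambda)$. When $g=f$, its mean is zero.

Declare existence if the statistic exceeds $-\lambda v/(4\Lambda)$. Each summand has variance at most $\Lambda v$. Bernstein's inequality bounds both error probabilities by $e^{-cn\lambda^2v}\le\delta\alpha$.

**Existence, part 2.** Apply Lemma C.1 to $F=\mathcal D(\lambda f)$, and put $g=f-\sum_j\psi_j$. This score lies in $\mathcal G$ and is negative on $M$. The Kullback–Leibler divergence of its sample law from that of $f$ is at most $C\sum_jJ_j\le C\lambda^{-2}$. A procedure declares existence with probability at most $\alpha$ under $g$. By Pinsker's inequality, it does so with probability at most $\alpha+\delta$ under $f$. ∎

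## E Euclidean Recourse

In this appendix $\alpha$ and $\lambda$ are fixed. Constants may depend on them, on the class constants, and on the density bound of $\nu$. We write $\sigma=\sigma_j$ for one individual, $\sigma=\sigma_{\rm pop}$ for a population, and $\kappa=\kappa(\sigma)$.

### E.1 Spreading near-optimal recommendations

**Lemma E.1.** *In either setting of Theorem 5(i), let $g$ belong to the stated class and let $\varepsilon$ be small. There is a random destination $Z\in A(x)$, with $x\sim\nu$, such that*
$$a\varepsilon/2\le g(Z)\le C_1\varepsilon,\qquad|Z-x|\le\rho_g(x)+C_1\varepsilon.$$
*Moreover, every cube $D$ of side $h\asymp\varepsilon^{1/s}$ satisfies $P(Z\in D)\le C\varepsilon^{d/s-\sigma}$.*

*Proof.* Choose $z_x$, $v$ and $V$ measurably. Since $\rho_g(x)>0$ and $A(x)$ is convex, $g(z_x)=0$. Since $\beta\ge2$, the gradient of $g$ is bounded and Lipschitz.

*Optimality conditions.* Near $z_x$, the set $A(x)$ coincides with $x+K$. The crossing direction gives Robinson's constraint qualification. By the first-order optimality condition (Bonnans & Shapiro, 2000, Chapter 3), there is $t_x\ge0$ such that $x-z_x+t_x\nabla g(z_x)$ is normal to $x+K$ at $z_x$. Equivalently,
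$$x=z_x-\operatorname{proj}_K\big(t_x\nabla g(z_x)\big).\tag{E.1}$$
Pairing the normal vector with $v$ gives $t_x\le\sqrt d/a$. When $j<d-1$, pairing it with $\pm w$, for $w\in V\cap\nabla g(z_x)^\perp$, shows that $w\perp z_x-x$.

*Construction.* For one individual with $j<d-1$, let $V'$ be a subspace of $V\cap\nabla g(z_x)^\perp$ of dimension $d-1-j$. In the other cases let $V'=\{0\}$. Draw $\zeta$ and $\zeta'$ independently and uniformly from the unit balls of $V'$ and $\mathbb R^d$. For a small constant $b$, set
$$Z=z_x+\varepsilon v+b\sqrt\varepsilon\,\zeta+b\varepsilon(x+a\zeta'-z_x).$$
For small $\varepsilon$ this is a convex combination of $z_x$, $z_x+av$, $z_x+a\zeta$ and $x+a\zeta'$. Hence $Z\in A(x)$.

Taylor's formula gives $g(Z)=\varepsilon\nabla g(z_x)^\top v+O(b\varepsilon+\varepsilon^2)$, which yields the score bounds for small $b$. Since $\zeta\perp z_x-x$ and $\rho_g(x)\ge a$,
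$$|Z-x|\le(\rho_g(x)^2+b^2\varepsilon)^{1/2}+C\varepsilon\le\rho_g(x)+C_1\varepsilon.$$

*Load for one individual.* The component of $Z$ orthogonal to $V'$ depends only on $\zeta'$ and has density at most $C\varepsilon^{-(j+1)}$. Given $\zeta'$, the component in $V'$ is uniform on a ball of radius $b\sqrt\varepsilon$. Thus
$$P(Z\in D)\le C\min\{1,h/\varepsilon\}^{j+1}\min\{1,h/\sqrt\varepsilon\}^{d-1-j}\le C\varepsilon^{d/s-\sigma_j}.$$

*Load for a population.* Put $w=\max\{h,\varepsilon\}$ and fix $z_0\in D\cap\mathcal X$. The event $Z\in D$ requires $|z_x-z_0|\le Cw$. By (E.1) and nonexpansiveness of the projection, $x$ must then lie within $Cw$ of the curve
$$t\mapsto z_0-\operatorname{proj}_K(t\nabla g(z_0)),\qquad0\le t\le\sqrt d/a.$$
This curve has bounded length, so such individuals have $\nu$-mass at most $Cw^{d-1}$. Given $x$, the probability of $Z\in D$ is at most $C(h/w)^d$. Therefore
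$$P(Z\in D)\le Ch^d/w\le C\varepsilon^{d/s-\sigma_{\rm pop}}.\qquad∎$$

### E.2 Proof of Theorem 5(i)

We use the standard uniform bound for local-polynomial regression (Stone, 1982; in this form, Anonymous, 2026, Proposition C.8). Suppose the design density is bounded above and below, $\|g\|_\beta\le L_\beta$ and $\|g\|_\infty\le1/2-q$. Then, for large $n$, an estimator $\widehat g$ satisfies $\|\widehat g-g\|_\infty\le Cr_n$ with probability at least $1-\alpha/3$, uniformly over these models.

**The rule.** Compute $\widehat g$ from half of the sample. Let $f$ be its nearest point in a fixed finite $r_n$-net of $\mathcal G$, chosen inside $\mathcal G$, in the supremum norm. On the event above, $\|f-g\|_\infty\le e_n:=C'r_n$.

Put $\varepsilon=C_*\max\{r_n,n^{-1/\kappa}\}$ for a large constant $C_*$. Define
$$\widehat\rho(x)=\inf\{|z-x|:z\in A(x),\ f(z)\ge e_n\},$$
$$\widehat M(x)=\{z\in A(x):|z-x|\le\widehat\rho(x)+C_1\varepsilon,\ f(z)\ge a\varepsilon/4\}.$$
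For these menus, choose a plan for $f/\lambda$ whose mass is within $\alpha/3$ of the flow value. Capacities are computed with the size of the second half of the sample. Audit the plan on that half, using Proposition 2 with $\delta=\alpha/3$. That proposition does not use nonemptiness of the menus. The rule is $\alpha$-valid conditionally on the first half, whatever $f$ is.

**Its cost.** Suppose $g$ is in the regular class and $\|f-g\|_\infty\le e_n$. For small $t$ we have $g(z_x+tv)\ge at/2$. It follows that
$$\rho_g(x)\le\widehat\rho(x)\le\rho_g(x)+4e_n/a.$$
Every point of $\widehat M(x)$ therefore has excess cost at most $C\varepsilon$.

**Its service rate.** For large $C_*$, the destination $Z$ of Lemma E.1 lies in $\widehat M(x)$ and satisfies $f(Z)\asymp\varepsilon$. Its cell has side of order $\varepsilon^{1/s}$, and hence capacity at least $cn^2\varepsilon^{4+2d/s}$. The load of that cell is at most $C\varepsilon^{d/s-\sigma}$. The ratio of capacity to load is at least
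$$cn^2\varepsilon^{4+d/s+\sigma}=cn^2\varepsilon^{2\kappa}\ge cC_*^{2\kappa}\ge1.$$
The flow value is therefore one.

For large $C_*$ we also have $e_n\le c_0\sqrt\alpha\,a\varepsilon/4$, so part 2 of Proposition 2 applies. Estimation, assignment and release each fail with probability at most $\alpha/3$.

Finally, $\sigma_j\ge d/\beta$ and $s<\beta$, so $\kappa(\sigma_j)>2+d/\beta$. For one individual the term $r_n$ is thus negligible. ∎

### E.3 Proof of Theorem 5(ii)

**Counting cells.** Suppose that all favorable $\varepsilon$-optimal destinations of a score $f\in\mathcal G_q$ have $f\le C\varepsilon$. Suppose also that they lie in one box, of any orientation, with sides $C\varepsilon^{t_1},\dots,C\varepsilon^{t_d}$, where $\sum_i\min\{t_i,1/s\}=\sigma$.

Let $F$ be the family of their cells for $\lambda f$. These cells have sides $h\le C\varepsilon^{1/s}$. At most $Ch^{-d}\prod_i\max\{h,\varepsilon^{t_i}\}$ cells of side $h$ meet the box, and each has $I_D\le Ch^{2s+d}$. Summing over dyadic $h$ gives
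$$\sum_FI_D\le C\varepsilon^{2+\sigma},\qquad\sum_FI_D^2\le C\varepsilon^{2\kappa},\qquad\max_FI_D\le C\varepsilon^{2+d/s}.\tag{E.2}$$
For $\varepsilon=cn^{-1/\kappa}$ with $c$ small, all these cells are light and $\operatorname{cap}(F)\le1$. Every $\varepsilon$-optimal destination, favorable or not, lies in $Z_F$. Proposition 3 with $\delta=1/4$ bounds the service rate by $\alpha+1/4<1-\alpha$. Hence the price of validity is at least $cn^{-1/\kappa}$ on any class containing $f$.

**One individual.** Let $x$ be the center of $\mathcal X$, and let $\mathbf e_i$ be the coordinate vectors. Put
$$k_*=\tfrac14\sum_{i\le j}\mathbf e_i+\tfrac18\sum_{i>j}\mathbf e_i,\qquad u=k_*+\sum_{i\le j}\mathbf e_i,\qquad f(z)=b\,u^\top(z-x-k_*),$$
where $b>0$ is small enough for the norm constraints. For a favorable $z=x+k_*+y\in A(x)$,
$$|z-x|^2-|k_*|^2=|y|^2+2u^\top y+2\sum_{i\le j}(-y_i),$$
and every term on the right is nonnegative. Thus $x+k_*$ is the unique minimizer. Taking $v=\mathbf e_d$ and $V=\operatorname{span}(\mathbf e_{j+1},\dots,\mathbf e_d)$ shows that $f\in\mathcal R_j$ for small $a$.

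If $z$ is also $\varepsilon$-optimal, then $|y|\le C\sqrt\varepsilon$, $0\le u^\top y\le C\varepsilon$, and $|y_i|\le C\varepsilon$ for $i\le j$. The vectors $\mathbf e_1,\dots,\mathbf e_j,u$ are linearly independent. The counting bound therefore applies with $j+1$ exponents equal to $1$ and the others equal to $1/2$. This gives $\sigma=\sigma_j$.

**Population, certification term.** Let $f(z)=b(z_d-1/2)$. For small $b$, and then small $a$, this score lies in $\mathcal R_0\subset\mathcal R_{d-1}$. Its favorable $\varepsilon$-optimal destinations lie in the slab $0\le z_d-1/2\le\varepsilon$. The counting bound applies with exponents $(0,\dots,0,1)$, which gives $\sigma=\sigma_{\rm pop}$.

**Population, estimation term.** Choose $h\asymp n^{-1/(2\beta+d)}$ with $1/(4h)$ an integer. Tile $[3/8,5/8]^{d-1}\times\{1/2\}$ by cubes of side $h$, with centers $c_k$. Put $\eta=1/(20d)$. Let $0\le\phi\le1$ be smooth, supported in $(-1/2,1/2)^d$, and equal to one on $[-1/2+\eta,1/2-\eta]^d$. For a binary vector $\omega$, define
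$$g_\omega(z)=b\Big[z_d-\tfrac12+\Delta\sum_k\omega_k\phi\Big(\frac{z-c_k}h\Big)\Big],\qquad\Delta=b'h^\beta.$$
For small constants $b$ and $b'$, the norm constraints hold, $\partial_dg_\omega\ge b/2$, and $\Delta\le\eta^2h^2$.

Put $\rho_0(x)=1/2-x_d\in[1/16,1/8]$. Then $\rho_0-\Delta\le\rho_{g_\omega}\le\rho_0$. Every minimizer is thus at distance at least $1/8$ from the faces of $x+K$, and $g_\omega\in\mathcal R_0$ for small $a$.

Say that $x$ is in *core $k$* if each of its first $d-1$ coordinates is within $(1/2-\eta)h$ of that of $c_k$. The cores have total $\nu$-mass $(1-2\eta)^{d-1}\ge0.9$. Fix $x$ in core $k$, let $\varepsilon<\Delta$, and consider the event $E=\{|\widehat Z-x|<\rho_0(x)\}$.

- If $\omega_k=1$, then $\rho_{g_\omega}(x)=\rho_0(x)-\Delta$. Serving $x$ within tolerance $\varepsilon$ requires $E$.
- If $\omega_k=0$, a favorable point below height $1/2$ must lie in the support of another bump. Its squared distance from $x$ is at least $\eta^2h^2+(\rho_0-\Delta)^2\ge\rho_0^2$. Points at height at least $1/2$ are also at distance at least $\rho_0$. Hence $E$ implies an invalid recommendation.

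Flipping $\omega_k$ changes the sample law by at most $Cn\Delta^2h^d\le Cb'^2$ in Kullback–Leibler divergence. For small $b'$, the total variation distance is at most $0.1$. The probability of $E$ when $\omega_k=0$ and the probability of $E^c$ when $\omega_k=1$ therefore sum to at least $0.9$.

Average over $x$ and over uniform $\omega$. The probabilities of an invalid recommendation and of failing to serve then sum to at least $0.9\cdot0.9/2>2\alpha$. This contradicts the requirements on the rule, so the price of validity is at least $\Delta\asymp n^{-\beta/(2\beta+d)}$. ∎

### E.4 Proof of Corollary 6

Display (E.2) bounds $W_1(\lambda f)$, $W_2(\lambda f)$ and $W_\infty(\lambda f)$ from above by constant multiples of $\varepsilon^{2+\sigma}$, $\varepsilon^{\kappa}$ and $\varepsilon^{2+d/s}$.

For the reverse bounds, apply Lemma E.1 with $\varepsilon/C_1$ in place of $\varepsilon$. Its load bound shows that $\mathcal D(f/\lambda)$ contains at least $c\varepsilon^{\sigma-d/s}$ cells of side of order $\varepsilon^{1/s}$. Each has $I_D\ge c\varepsilon^{2+d/s}$. The three norms at $f/\lambda$ are therefore bounded below by constant multiples of the same three powers.

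Theorem 4 with $\delta=\alpha$ completes the proof, since $2\alpha<1-\alpha$. ∎
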